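\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\aS}{\tilde{\mathcal{S}}}
\newcommand{\as}{\tilde{s}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Learn}{\textsc{Learn}}

\title{The Price of Non-Markov Abstraction in\\ Hierarchical Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

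\begin{abstract}
Hierarchical reinforcement learning with subgoal regions alternates between learning options and planning in an abstract process that is not Markov. Existing guarantees pay for this defect with a loss in reward that does not vanish. We show that the loss can be removed, and we determine how many alternations this takes. Let $H$ be the horizon, let each region have at most $k$ exits, and let $\kappa^2$ bound the $\chi^2$ divergence between the outcomes of an option from two states of one region. Given an exact solver for the local problems, we compute an $\ep$-optimal policy for the concrete stochastic MDP by learning $\tilde O(k(1+H\kappa^2))$ options per region on average. For every fixed $j$, we can instead use $\tilde O(1+H\kappa^{2j})$ rounds, each learning $H^{O(k^j)}$ options per region in parallel. Both bounds are logarithmic in $1/\ep$. We prove a lower bound for randomized algorithms that matches this number of rounds up to $H^{O(1/k)}$ for fixed $k$, and up to polylogarithmic factors when $k$ is a large enough multiple of $\log H$. In contrast, if states agree only on their abstract transition probabilities, then $\tilde\Omega(H)$ rounds can be necessary.
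\end{abstract}

\section{INTRODUCTION}

Hierarchical reinforcement learning (RL) aims to reduce a long-horizon task to many short ones. In the framework of \citet{avi}, the user marks a finite collection of \emph{subgoal regions} in a continuous state space. A low-level learner trains \emph{options} that lead from one region to the next, and a planner combines them in an \emph{abstract decision process (ADP)} whose states are the regions. Options for different regions are trained in parallel, and the planner is responsible for carrying information over long distances.

The difficulty is that the ADP is not Markov, since the effect of an option depends on where in a region it starts. \citet{avi} offer two responses. Robust abstract value iteration (R-AVI) plans against the worst starting state. If abstract transition probabilities and rewards vary by $\ep_T$ and $\ep_R$ within a region, its analysis requires $|\aS|\ep_T<1/H$, where $|\aS|$ is the number of regions and $H$ is the horizon. Its error bound is at least $H\ep_R+H^2|\aS|\ep_T$, and it is compared with the optimal concrete policy only for deterministic reachability tasks. Alternating abstract value iteration (A-AVI) repeatedly retrains the options and replans. It works well in their experiments, but has no guarantee.

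This leaves the main question about the approach open. Can alternation repair a non-Markov abstraction, and how many alternations does that take? About $H$ rounds always suffice, because values can be passed backward one region at a time. That procedure makes no use of the planner, so the question is how far below $H$ one can go.

We answer this question in terms of a \emph{Markov defect} $\kappa$, which measures how much the outcome of an option reveals about its starting state. Our algorithm, \emph{residual abstract value iteration}, uses the ADP to correct a concrete value function. It converges to the optimal value of the concrete MDP, and it needs neither deterministic dynamics nor similar rewards within a region. One version learns $\tilde O(k(1+H\kappa^2))$ options per region on average, where $k$ is the number of exits of a region (Theorem~\ref{thm:sparse}). Thus a defect as large as $1/\sqrt H$ costs only logarithmic factors. A second version spends more options per round to make the effective defect $\kappa^j$, and finishes in
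\[
\tilde O\big(1+H\kappa^{2j}\big)
\]
rounds, independently of the number of regions (Theorem~\ref{thm:rounds}). We prove that this count is essentially optimal for each $j$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). We also show that small $\ep_T$ and $\ep_R$ cannot replace small $\kappa$. Under those conditions alone, improving the error bound of R-AVI by a factor of four requires $\tilde\Omega(H)$ rounds (Theorem~\ref{thm:abstract}).

\textbf{Illustrative example.}
Consider a noisy robot in a maze whose doorways are the subgoal regions. The value of a doorway is really a function of the robot's position and heading. Suppose the planner approximates each change in this function by a constant. The error is roughly $\kappa$ times the standard deviation of the change at the next doorway. The corresponding variances have a bounded sum along a trajectory, so $n$ doorways contribute a relative error of about $\kappa\sqrt n$. The planner can therefore look $1/\kappa^2$ doorways ahead before it needs new options. Now suppose it keeps a dictionary of value profiles for each doorway, obtained by solving the next room for many constant exit values. The remaining error must pass through two doorways, which shrinks it by $\kappa^2$. The planner can then look $1/\kappa^4$ doorways ahead.

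\textbf{Related work.}
Planning with options goes back to \citet{sutton}. \citet{abel}, \citet{avi} and \citet{cipollone} bound the loss of a state--action abstraction by quantities that stay positive when the abstraction is inexact. The same holds for error bounds for state aggregation \citep{li}. \citet{dirl} handle the shift in starting distributions for acyclic task graphs, and optimize a lower bound on the success probability.

Decomposition methods reach arbitrary accuracy by passing exit values between subproblems \citep{dean}, or by solving each subproblem for many exit values in advance \citep{hauskrecht,parr,wen}. Our dictionaries build on the grid of exit values of \citet{hauskrecht}. That grid has one dimension for each concrete exit state, so it is infinite in our setting. Correcting a value function by solving an aggregated problem is also classical \citep{mendelssohn,castanon,biased}. We are not aware of an earlier analysis of these methods with a rate quadratic in the defect, or of a lower bound on the rounds that the defect forces.

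Several of our tools have precedents. Bounding a sum of variances along a trajectory is standard in sample complexity \citep{azar}, as is recentering at a monotone bound on the value \citep{sidford}. The decay of our errors with $j$ resembles the localization of correctors for linear elliptic equations \citep{malqvist}. Theorem~\ref{thm:sparse} uses the optimization algorithm of \citet{dong}. The lower bound combines hidden perturbations of a sphere \citep{dudley}, pointer chasing \citep{nisan}, and the round-by-round argument used in parallel optimization \citep{nemirovski,balkanski}.

\section{PROBLEM FORMULATION}

\textbf{Background.}
We consider an MDP with possibly continuous states and actions, rewards in $[0,1]$, discount $\gamma$, and horizon $H=1/(1-\gamma)\ge2$. Its optimal policy is $\pi^*$, with value $V^*$. We are given a finite set $\aS$ of disjoint subgoal regions, whose union $\bar S$ contains the initial states. An option for $\as\in\aS$ starts in $\as$ and runs until it enters another region. The regions that it can enter are the \emph{exits} of $\as$. These are known, and there are at most $k$ of them, where $k\ge2$. Let $\nu_r$ be the largest number of regions within $r$ such transitions of a region, so that $1\le\nu_r\le2k^r$.

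Suppose option $o$ starts at $s$ and terminates at time $\tau$ in state $s_\tau$. Let $R(s,o)$ be its expected discounted reward. Its \emph{outcome distribution} $P^o_s$ is the probability measure on $\bar S\cup\{\bot\}$ given by
\[
P_s^o(B)=\E\big[\gamma^\tau\mathbf 1(\tau<\infty,\ s_\tau\in B)\big]\qquad(B\subseteq\bar S),
\]
with the remaining mass on $\bot$. Note that $P^o_s(\bar S)\le\gamma$. We write $Pf=\int f\,dP$ and $x^+=\max\{x,0\}$. All functions are bounded and measurable, and they vanish at $\bot$ unless stated otherwise. The Bellman operator
\[
(\F u)(s)=\sup_o\ \big\{R(s,o)+P_s^ou\big\}
\]
is a monotone $\gamma$-contraction. The supremum ranges over all options, so the fixed point is $V^*$ restricted to $\bar S$.

\textbf{Problem formulation.}
Evaluating $\F u$ on one region is a local RL problem with terminal reward $u$. We treat the learner for this problem as a black box.

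\begin{assumption}\label{assump:learn}
\rm
A call $\Learn(\as,u)$ returns an option $o$ that attains $(\F u)(s)$ at every $s\in\as$, together with $R(s,o)$ and $P^o_s$ for $s\in\as$. We write $\Op(\as)$ for the set of options that can be returned.
\end{assumption}

An optimal stationary policy for the local problem is such an option. Our algorithms use only its value function and, in one case, its probabilities of reaching each exit from a single state. Our lower bounds allow full use of the returned model.

\begin{definition}
\rm
An \emph{algorithm with $N$ rounds and width $Q$} accesses the MDP only through $\Learn$. In each of $N\ge1$ rounds it makes at most $Q$ calls per region, chosen using the answers from earlier rounds. It may randomize and compute freely between rounds, and it may output any policy.
\end{definition}

In particular, such an algorithm can compute the state distribution induced by any composition of its options, as A-AVI does. A policy is \emph{$\ep$-optimal} if its value is at least $V^*-\ep$ on $\bar S$.

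\begin{definition}
\rm
The \emph{Markov defect} $\kappa$ and the \emph{total variation defect} $\delta$ are given by
\[
\kappa^2=\sup\ \chi^2(P^o_{s'}\,\|\,P^o_s),\qquad \delta=\sup\ \mathrm{TV}(P^o_{s'},P^o_s),
\]
where the suprema are over $\as\in\aS$, $o\in\Op(\as)$ and $s,s'\in\as$. Here $\chi^2(P'\|P)=\int(dP'/dP-1)^2\,dP$, which is infinite if the density does not exist.
\end{definition}

We always have $\delta\le\kappa/2$. Our algorithms need only upper bounds on these quantities.

\textbf{When the defect is small.}
Suppose the action set $\mathcal A$ is finite, and $\chi^2(p(\cdot\mid s',a)\,\|\,p(\cdot\mid s,a))\le\kappa^2$ for every action $a$ and all $s,s'$ in a common region. Pass to the process of state--action pairs, with regions $\as\times\{a\}$ and at most $(k+1)|\mathcal A|$ exits each. After its first step, an optimal option follows one stationary policy regardless of where it started. By the data processing inequality, the defect is at most $\kappa$. For example, take $L$-Lipschitz dynamics with Gaussian noise of covariance $\sigma^2I$, followed by a fixed projection into the adjoining rooms. Doorways of diameter $\varrho$ then have $\kappa^2\le e^{L^2\varrho^2/\sigma^2}-1$. Noise is essential here, since deterministic dynamics typically give $\kappa=\infty$.

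\section{RESIDUAL ABSTRACT VALUE ITERATION}\label{sec:alg}

\textbf{Algorithm.}
Algorithm~\ref{alg:main} maintains a function $U$ on $\bar S$ and a number $D$ such that
\begin{equation}\label{eq:inv}
\F U\le U\qquad\text{and}\qquad 0\le U-V^*\le D .
\end{equation}
Each phase chooses a scale $\Lambda$ and asks how far $U$ can be lowered, in units of $\Lambda$. This is governed by the \emph{residual operator}
\begin{equation}\label{eq:G}
\G X=\frac{U-\F(U-\Lambda X)}{\Lambda},
\end{equation}
which can be evaluated on a region with one call. A \emph{correction with gain $\alpha$} is a function $W$ such that
\begin{equation}\label{eq:corr}
W\le\G W\qquad\text{and}\qquad U-\Lambda W-V^*\le D-\alpha\Lambda .
\end{equation}
We give two ways to compute one. Throughout, we set
\[
\ell=\lceil\log_2H\rceil+7,\qquad \eta=2^{1-\ell}\le\frac1{64H},\qquad \clip(x)=\min\{1,x^+\}.
\]

\begin{algorithm}[t]
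\begin{algorithmic}[1]
\STATE $U\gets H$ and $D\gets H$
\WHILE{$D>\ep/H$}
\STATE Choose $\Lambda$ and compute a correction $W$ with gain $\alpha$
\STATE $U\gets U-\Lambda W$ and $D\gets D-\alpha\Lambda$
\ENDWHILE
\STATE \textbf{return} the policy that uses the option $\Learn(\as,U)$ from each $\as\in\aS$
\end{algorithmic}
\caption{Residual abstract value iteration.}
\label{alg:main}
\end{algorithm}

\textbf{Correction with few options.}
Let $\vartheta=8\kappa^2\ell+1/H$. If $\vartheta>2^{-8}$, we use plain value iteration, $U\gets\F U$. Otherwise, let $\Lambda=D/(1+2^{11}\vartheta H)$, and define
\[
Y^\circ=\clip(\G0),\qquad \G^\circ X=\G(Y^\circ+X)-\G0 .
\]
Fix a representative state $s_{\as}$ in each region. We identify $w\in\R^{\aS}$ with a function that is constant on each region. The abstract Bellman equation
\begin{equation}\label{eq:abstract}
w=\mathcal Tw,\qquad(\mathcal Tw)(\as)=\min\Big\{1,\ \frac{(\G^\circ w)(s_{\as})}{1+2^8\vartheta}\Big\}
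\end{equation}
has a unique solution $w^*\in[0,1]^{\aS}$, because $\mathcal T$ is a contraction that maps $[0,1]^{\aS}$ into itself. Using convex optimization, we find $\hat w\in[0,1]^{\aS}$ with $\|\hat w-w^*\|_\infty\le\eta$. The \emph{sparse correction} is
\[
W=Y^\circ+\psi(\hat w),\qquad \psi(x)=\tfrac14\big(x^2-\tfrac1{64}\big)^+ .
\]
Squaring creates a margin proportional to the variance of the next value. This margin pays for the difference between the representative and the other states of its region.

\begin{theorem}\label{thm:sparse}
Under Assumption~\ref{assump:learn}, for every $\ep\in(0,1)$, Algorithm~\ref{alg:main} with the sparse correction returns an $\ep$-optimal policy. The total number of calls is
\[
O\Big(k|\aS|\,\big(1+H\kappa^2\log H\big)\log(H/\ep)\log(|\aS|H)\Big).
\]
\end{theorem}

\textbf{Correction with few rounds.}
Fix an order $j\ge1$ and let
\[
\beta=\min\{4\delta,\ 2^{12}\kappa^2\ell\}.
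\]
If $\beta>1$, we again use plain value iteration. Otherwise, let $n=\lfloor\min\{H,\beta^{-j}\}\rfloor$ and $\Lambda=(1-\gamma^n)D$. Let $\Gamma=\eta\mathbb Z\cap[-2,2]$, and call a member of $\Gamma^{\aS}$ an \emph{offset}. Define the dictionaries
\begin{align*}
\D_0&=\{\clip(\G0+a)\mid a\text{ is an offset}\},\\
\D_{i+1}&=\{\clip(\G(\phi+b)+a)\mid\phi\in\D_i,\ a\text{ and }b\text{ are offsets}\}.
\end{align*}
A \emph{shape} for $\as$ is the restriction to $\as$ of a member of $\D_0\cup\dots\cup\D_{j-1}$. A \emph{label} for $\as$ is a function $(\phi-b)^+$, where $\phi$ is a shape and $b\in\Gamma\cap[0,1]$. All shapes can be learned in $j$ rounds. In one more round we evaluate $\G$ on each region for every assignment of labels to its exits.

The planner now runs value iteration on labels, starting from $Y_0=0$. For $t=1,\dots,n$, let $X_t=\clip(\G Y_{t-1})$. On each region, choose a shape $\phi$ at minimum sup-norm distance $d$ from $X_t$, and set
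\begin{equation}\label{eq:proj}
Y_t=(\phi-\lceil d\rceil_\eta)^+,
\end{equation}
where $\lceil\cdot\rceil_\eta$ rounds up to a multiple of $\eta$. The new label depends only on the labels of the exits. Each update is therefore a lookup in a finite table, and needs no further calls. The \emph{order-$j$ correction} is $W=\max_{0\le t\le n}Y_t$.

\begin{theorem}\label{thm:rounds}
Under Assumption~\ref{assump:learn}, for every $j\ge1$ and $\ep\in(0,1)$, Algorithm~\ref{alg:main} with the order-$j$ correction returns an $\ep$-optimal policy. Its number of rounds and its width satisfy
\[
N=O\big(j\,(1+H\beta^j)\log(H/\ep)\big),\qquad
\log Q=O\Big(k\sum_{r<j}\nu_r\log H\Big)=O(k^j\log H).
\]
The implied constants are absolute.
\end{theorem}

\textbf{Implications.}
The choice of regions now affects only the cost of the algorithm, and no longer limits the quality of its output. In the Gaussian example, doorways of diameter about $\sigma/(L\sqrt H)$ give logarithmically many rounds at order one. At order $j$, a diameter of about $\sigma/(LH^{1/(2j)})$ gives polylogarithmically many.

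\section{LOWER BOUNDS ON ALTERNATION}\label{sec:lower}

\textbf{Bound in terms of the defect.}
The \emph{loss} of an algorithm on an instance is the expected gap between $V^*$ and the value of its output at the initial state. The next result applies to all algorithms in our model.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $j\ge1$, $K=k^{j+1}$, $\kappa\in(0,1]$, $H\ge2$ and $Q\ge1$. Suppose an algorithm with $N$ rounds and width $Q$ has loss at most $1/2$ on every finite instance with horizon $H$, at most $k$ exits per region, and defect at most $\kappa$. Then
\[
N\ \ge\ \frac{c\,H\kappa^{2j}}{K^{2j+5}\,(H^3Q)^{4/(K-2)}\ln^2H}.
\]
\end{theorem}

The proof uses the memory that a non-Markov region retains. A choice made in one region can bias the next $j+1$ exits, at a strength of order $\kappa^j$. The region thus behaves as though it had $k^{j+1}$ weakly controlled exits, which is too many to tabulate.

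\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that the following holds for each fixed $j\ge1$. Suppose that $k\le(\log H)^{O(1)}$, $\kappa\in(0,1]$, $H^{-O(1)}\le\ep\le1/2$, and
\[
Ck^j\ln H\ \le\ \ln Q\ \le\ k^{j+1}.
\]
Then the least number of rounds that guarantees loss $\ep$ at width $Q$ is $1+H\kappa^{2j}$, up to factors polylogarithmic in $H$. If instead $k$ is fixed and $\ln Q=Ck^j\ln H$, the same holds up to a further factor $H^{O(1/k)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:rounds}. In Theorem~\ref{thm:lower}, the factor $(H^3Q)^{4/(K-2)}$ is $O(1)$ in the first case and $H^{O(1/k)}$ in the second.
\end{proof}

The number of rounds therefore falls in steps. Multiplying $\log Q$ by $k$ saves a factor of about $\kappa^2$. When the defect is a constant, the growth of the abstract graph becomes decisive.

\begin{corollary}
Suppose that $\delta\le1/8$ and $\nu_r=O((r+1)^d)$ for a constant $d$, as in a $d$-dimensional grid of rooms. Then $O(\log H\log(H/\ep))$ rounds suffice with $\log Q=O(\log^{d+2}H)$. On general graphs, even with $k=2$ and any fixed $\kappa>0$, loss $1/2$ requires $H^{1-o(1)}$ rounds whenever $\log Q\le(\log H)^{O(1)}$.
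\end{corollary}

\begin{proof}
For the first claim, take $j=\lceil\log_2H\rceil$ in Theorem~\ref{thm:rounds}. For the second, choose $j$ in Theorem~\ref{thm:lower} so that $\ln(H^3Q)\le K\le2\ln(H^3Q)$. This gives $N\ge H\exp(-O((\log\log H)^2))$.
\end{proof}

\textbf{Bound in terms of $\ep_T$ and $\ep_R$.}
In our notation, the quantities of \citet{avi} are the largest variations of $P^o_s(\as')$ and of $R(s,o)$ as $s$ ranges over a region. They place no constraint on where in $\as'$ an option ends. When $\ep_T=0$, the error bound of R-AVI is $H\ep_R$. Alternation cannot improve much on this without using nearly as many rounds as plain value iteration.

\begin{theorem}\label{thm:abstract}
There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $Q\ge1$ and $\ep_R\in(0,1]$. Consider the finite instances with two subgoal regions in which all options have $\ep_T=0$ and reward variation at most $\ep_R$. An algorithm of width $Q$ with loss at most $H\ep_R/4$ on all of them needs at least $cH/\ln^7(HQ)$ rounds.
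\end{theorem}

\section{CONCLUSIONS}

Alternating between option learning and abstract planning removes the error of a non-Markov abstraction quickly, provided that options largely forget their starting state. The cost is quadratic in the defect, and larger dictionaries buy higher powers of it. Our lower bound shows that the resulting numbers of rounds are essentially optimal.

Our analysis assumes exact local solutions and exact comparisons of value functions within a region, and it gives no sample complexity bound. We do not know whether the total number of calls in Theorem~\ref{thm:sparse} is optimal. For fixed $k$, a gap of $H^{O(1/k)}$ remains in the number of rounds.

\appendix
\section{Proofs of Theorems}

Within a phase, define the cost $c(s,o)=(U(s)-R(s,o)-P^o_sU)/\Lambda$, which is nonnegative by \eqref{eq:inv}. Then
\[
(\G X)(s)=\min_o\ \{c(s,o)+P^o_sX\}.
\]
We use this formula to define $\G X$ also when $X(\bot)\ne0$. The operator $\G$ is monotone and concave, and $\G0\ge0$. Moreover, $\G(X+A)=\G X+A$ when a constant $A$ is added on all of $\bar S\cup\{\bot\}$. By this identity and Assumption~\ref{assump:learn}, for every $X$ some option in $\Op(\as)$ attains the minimum at all $s\in\as$. We call it \emph{optimal for $X$}.

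\subsection{Common Lemmas}

\begin{lemma}\label{lem:outer}
If every phase produces a correction with $\alpha\Lambda\ge pD$, then Algorithm~\ref{alg:main} returns an $\ep$-optimal policy after $O(p^{-1}\log(H/\ep))$ phases. Plain value iteration does so after $O(H\log(H/\ep))$ rounds of width one.
\end{lemma}

\begin{proof}
Rewards lie in $[0,1]$, so \eqref{eq:inv} holds initially. The first inequality in \eqref{eq:corr} says that $U'=U-\Lambda W$ satisfies $\F U'\le U'$. This implies $U'\ge V^*$, so \eqref{eq:inv} is preserved. Each phase multiplies $D$ by at most $1-p$. A step of plain value iteration preserves \eqref{eq:inv} with $\gamma D$ in place of $D$.

At the end, $0\le U-\F U\le D$, because $\F U\ge V^*$. The returned options attain $\F U$. Summing this residual along their trajectory shows that their value is at least $U-HD\ge V^*-\ep$.
\end{proof}

The defect concerns a fixed option. The next lemma transfers it to optimal values.

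\begin{lemma}\label{lem:basic}
Let $X$ and $g$ be functions on $\bar S\cup\{\bot\}$ with $0\le g\le\lambda$, and let $\Delta=\G(X+g)-\G X$. For $s,s'$ in a common region,
\[
|\Delta(s')-\Delta(s)|\le\min\big\{\delta\lambda,\ \kappa\sqrt{\lambda\Delta(s)}\big\}.
\]
\end{lemma}

\begin{proof}
The function $h_s(t)=\G(X+tg)(s)$ is concave and Lipschitz. Let $o_t$ be optimal for $X+tg$. Then $P_s^{o_t}g$ is a supergradient of $h_s$ at $t$, and $P_{s'}^{o_t}g$ is a supergradient of $h_{s'}$ at $t$. For almost every $t$ these are the derivatives. Hence $|h'_{s'}(t)-h'_s(t)|\le\delta\lambda$. By Cauchy--Schwarz, we also have
\[
|h'_{s'}(t)-h'_s(t)|\le\kappa\sqrt{P^{o_t}_sg^2}\le\kappa\sqrt{\lambda h_s'(t)} .
\]
Integrate over $[0,1]$ and apply Jensen's inequality.
\end{proof}

The options $o_t$ may have much larger variance than the option that is actually used. To get a bound in terms of one option, we add the perturbation in layers, starting from its largest values.

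\begin{lemma}\label{lem:layer}
Let $X$ and $f$ be functions on $\bar S\cup\{\bot\}$ with $0\le f\le2$, and let $\Delta=\G(X+f)-\G X$. Let $s,s'$ lie in a common region. For any option $o$, put $P=P^o_s$ and $r=c(s,o)+PX-(\G X)(s)$. Then
\[
|\Delta(s')-\Delta(s)|\le\kappa\sqrt{2\ell\,(2r+Pf^2)}+\eta .
\]
\end{lemma}

\begin{proof}
Let $\lambda_m=2^m\eta$ and $f_m=(f-\lambda_m)^+$ for $0\le m\le\ell$. Then $\lambda_\ell=2$ and $f_\ell=0$. With $\Delta_m=\G(X+f_m)-\G(X+f_{m+1})$, we have
\[
\Delta=\big[\G(X+f)-\G(X+f_0)\big]+\sum_{m<\ell}\Delta_m .
\]
The bracket takes values in $[0,\eta]$. Furthermore, $0\le f_m-f_{m+1}\le\lambda_m$, and
\[
\Delta_m(s)\le\G(X+f_m)(s)-(\G X)(s)\le r+Pf_m .
\]
Lemma~\ref{lem:basic} and Cauchy--Schwarz give
\[
\sum_{m<\ell}|\Delta_m(s')-\Delta_m(s)|\le\kappa\Big(\ell\sum_{m<\ell}\lambda_m(r+Pf_m)\Big)^{1/2}.
\]
Finally, $\sum_{m<\ell}\lambda_m\le4$, and pointwise $\sum_m\lambda_mf_m\le f\sum_{m:\lambda_m<f}\lambda_m\le2f^2$.
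\end{proof}

\begin{lemma}\label{lem:onestep}
Let $Y$ and $X$ take values in $[0,1]$, let $A\in[0,1]$, and let $\Delta=\G(Y+X)-\G0$. Let $s,s'$ lie in a common region, and let $o$ be optimal for $Y+X$. Put $P=P^o_s$ and $c^\circ=c(s,o)-(\G0)(s)+PY\ge0$. Then
\[
|\Delta(s')-\Delta(s)|\le\kappa\sqrt{8\ell\,\big(c^\circ+P(X-A)^2\big)}+2\eta .
\]
\end{lemma}

\begin{proof}
Define $f_+=(X-A)^+$ and $f_-=(A-X)^+$ on $\bar S\cup\{\bot\}$. Since $X+f_-=A+f_+$,
\[
\Delta=A+\big[\G(Y+f_+)-\G0\big]-\big[\G(Y+X+f_-)-\G(Y+X)\big].
\]
Apply Lemma~\ref{lem:layer} to each bracket, using the option $o$. For the first, $r=c(s,o)-(\G0)(s)$, and $Y^2\le Y$ gives $2r+P(Y+f_+)^2\le2c^\circ+2Pf_+^2$. For the second, $r=0$. Add the two bounds, using $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$ and $f_+^2+f_-^2=(X-A)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

The main step is that $\psi$ turns a margin at one state into a margin on its whole region. Note that $\G^\circ X\ge0$ whenever $X\ge0$.

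\begin{lemma}\label{lem:transfer}
Let $w\in[0,1]^{\aS}$, $a\in[1/8,1]$ and $b\ge0$. If $(\G^\circ w)(s)\ge a+b$ at some $s\in\as$, then
\[
(\G^\circ\psi(w))(s')\ge\psi(a)+b/16-\vartheta\qquad\text{for all }s'\in\as .
\]
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:onestep} with $Y=Y^\circ$, $X=w^2/4$ and $A=a^2/4$. Let $v=c^\circ+P(w-a)^2$. We have $c^\circ+Pw\ge(\G^\circ w)(s)\ge a+b$. Hence
\[
(\G^\circ X)(s)=c^\circ+A+\frac a2(Pw-a)+\frac14P(w-a)^2\ \ge\ A+\frac{ab}2+\frac v4 .
\]
Since $|X-A|\le|w-a|$, Lemma~\ref{lem:onestep} shows that moving from $s$ to $s'$ loses at most
\[
\kappa\sqrt{8\ell v}+2\eta\le v/4+8\kappa^2\ell+2\eta\le v/4+\vartheta .
\]
So $(\G^\circ X)(s')\ge A+b/16-\vartheta$. To conclude, use $\psi(w)\ge X-1/256$ and $\psi(a)=A-1/256$.
\end{proof}

\begin{lemma}\label{lem:sparsecorr}
The sparse correction satisfies \eqref{eq:corr} with $\alpha=1/256$.
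\end{lemma}

\begin{proof}
From \eqref{eq:abstract} and $2^8\vartheta\le1$, we get $(\G^\circ\hat w)(s_{\as})\ge(1+2^8\vartheta)\hat w(\as)-3\eta$. If $\hat w(\as)\ge1/8$, this is at least $\hat w(\as)+16\vartheta$, and Lemma~\ref{lem:transfer} gives $\G^\circ\psi(\hat w)\ge\psi(\hat w)$ on $\as$. On the other regions $\psi(\hat w)=0$, so the same inequality holds. Therefore
\[
\G W=\G0+\G^\circ\psi(\hat w)\ge Y^\circ+\psi(\hat w)=W.
\]

For the second inequality, let $b=2^{11}\vartheta$ and $E=(U-V^*)/\Lambda$. Then $\G E=E$ and $E\le D/\Lambda=1+bH$. Put $z=(E-bH)^+\in[0,1]$. Since $P^o_s(\bar S)\le\gamma$, wherever $z>0$ we have
\[
\G z\ge E-\gamma bH=z+b.
\]
Let $y=(z-Y^\circ)^+$. Wherever $y>0$ we have $Y^\circ<1$, and so $Y^\circ=\G0$. At those states, $\G^\circ y\ge\G z-Y^\circ\ge y+b$.

Let $\bar y(\as)=\sup_{\as}y$, and suppose $\bar y(\as)>1/8$. Apply Lemma~\ref{lem:transfer} with $w=\bar y$ and $a=y(s)$, and let $y(s)$ tend to $\bar y(\as)$. As $\psi\le1/4$, this gives
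\[
(\G^\circ\psi(\bar y))(s_{\as})\ge\psi(\bar y(\as))+127\vartheta\ge(1+2^8\vartheta)\,\psi(\bar y(\as)).
\]
On the other regions $\psi(\bar y)=0$. Thus $\psi(\bar y)\le\mathcal T\psi(\bar y)$, and monotonicity gives $\psi(\bar y)\le w^*$.

If $y(s)\ge7/8$, then on its region $\hat w\ge\psi(7/8)-\eta\ge23/128$, so $\psi(\hat w)\ge1/256$. It follows that $y-\psi(\hat w)\le1-1/256$ everywhere. Hence
\[
E-W\le bH+y-\psi(\hat w)\le D/\Lambda-1/256 .\qedhere
\]
\end{proof}

It remains to compute $\hat w$. We use the following result of \citet[Problem 1.1 and Theorem 1.2]{dong}. Let $\Psi=\sum_if_i$, where each $f_i$ is convex, $L$-Lipschitz, and depends on $d_i$ coordinates. Let $d=\sum_id_i$. Given a point within Euclidean distance $\varrho$ of a minimizer, one can minimize $\Psi$ to additive error $\ep'L\varrho$ with $O(d\log(d/\ep'))$ first-order queries to individual $f_i$.

Let $m=|\aS|$ and $b'=2^8\vartheta\in[1/H,1]$, and take
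\[
\Psi(w)=\sum_{\as}\Big(-w(\as)+\frac{4m}{b'}\big(w(\as)-(\mathcal Tw)(\as)\big)^+\Big).
\]
Each term is convex, is $O(mH)$-Lipschitz, and depends on at most $k+1$ coordinates. One call gives its value and a subgradient. The map $\mathcal T$ is monotone and contracts by $1/(1+b')$, so $\max(w-w^*)^+\le(2/b')\max(w-\mathcal Tw)^+$. Consequently,
\[
\Psi(w)-\Psi(w^*)\ge\sum_{\as}(w^*-w)(\as)+2m\max(w-w^*)^+\ge\|w-w^*\|_1 .
\]
Starting from $0$, we can thus find a point within $\eta$ of $w^*$ using $O(km\log(mH))$ calls. Clipping it gives $\hat w$. Computing $\G0$ takes $m$ further calls. By Lemmas~\ref{lem:outer} and~\ref{lem:sparsecorr}, there are $O(H\vartheta\log(H/\ep))$ phases, which gives the stated bound. When $\vartheta>2^{-8}$, plain value iteration meets the same bound. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:rounds}}

Let $e_t=X_t-Y_t$ for $t\ge1$, and $e_0=0$. By \eqref{eq:proj}, $Y_t$ takes values in $[0,1]$. On each region, $0\le e_t\le2d+\eta$, where $d$ is the distance from $X_t$ to any shape. For $t\le j$, induction gives $X_t\in\D_{t-1}$ and $e_t=0$.

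On each region, choose an option that is optimal for $Y_{t-1}$. Write $c_t(s)$ for its cost, and $(P_tf)(s)$ for the integral of $f$ under its outcome distribution. Define
\[
v_t(s)=\min\Big\{1,\ c_t(s)+P_t\big[(Y_{t-1}-X_t(s))^2\big](s)\Big\},\qquad\rho=6\kappa\sqrt\ell .
\]
Since $n\beta^j\le1$, at least one of the following holds:
\[
\text{(I)}\quad n(4\delta)^j\le1,\qquad\qquad\text{(II)}\quad n(2^{12}\kappa^2\ell)^j\le1 .
\]
In case (I), $\delta\le1/4$. In case (II), $\rho\le1/2$ and $n\rho^{2j}(j+5)\le1/16$, because $2^{12}/36\ge96$ and $96^j\ge16(j+5)$.

\begin{lemma}\label{lem:shape}
Let $j\le t\le n$. In case (I), $e_t\le\frac12(2\delta)^j+9\eta$. In case (II),
\[
e_t\le\rho^j\sqrt{P_tP_{t-1}\cdots P_{t-j+2}\,v_{t-j+1}}+13\eta ,
\]
where the product of kernels is the identity if $j=1$.
\end{lemma}

\begin{proof}
For $i<\min\{t,j\}$ we construct an approximation $\phi^i_t\in\D_i$ to $X_t$. Let $d^i_t$ be the function whose value on each region is the sup-norm distance between $\phi^i_t$ and $X_t$ on that region. Then $e_t\le2d^i_t+\eta$.

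For $i=0$, the function $\Delta=\G Y_{t-1}-\G0$ takes values in $[0,1]$. On each region, let $a$ be a point of $\Gamma$ nearest to $\frac12(\sup\Delta+\inf\Delta)$. Set $\phi^0_t=\clip(\G0+a)$. Since $\clip$ is $1$-Lipschitz,
\begin{equation}\label{eq:mid}
d^0_t\le\tfrac12(\sup\Delta-\inf\Delta)+\eta\le\sup_{s'}|\Delta(s')-\Delta(s)|+\eta
\end{equation}
for every $s$ in the region.

For the inductive step, let $b=\lceil d^i_{t-1}\rceil_\eta$ and $f=\phi^i_{t-1}+b-Y_{t-1}$. Then
\[
0\le f\le\min\{2,\ 4d^i_{t-1}+2\eta\}.
\]
The function $\Delta=\G(Y_{t-1}+f)-\G Y_{t-1}$ takes values in $[0,2]$. On each region, let $a$ be a point of $\Gamma$ nearest to $-\frac12(\sup\Delta+\inf\Delta)$. Set $\phi^{i+1}_t=\clip(\G(\phi^i_{t-1}+b)+a)$. Then \eqref{eq:mid} holds for $d^{i+1}_t$ with this $\Delta$.

In case (I), Lemma~\ref{lem:basic} gives $\|d^0_t\|_\infty\le\delta/2+\eta$ and $\|d^{i+1}_t\|_\infty\le2\delta\|d^i_{t-1}\|_\infty+2\eta$. Hence $d^{j-1}_t\le\frac14(2\delta)^j+4\eta$.

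In case (II), we have
\[
d^0_t\le\frac\rho2\sqrt{v_t}+3\eta,\qquad d^{i+1}_t\le\rho\sqrt{P_t(d^i_{t-1})^2}+3\eta .
\]
If $v_t(s)<1$, the first inequality is Lemma~\ref{lem:onestep} with $Y=0$, $X=Y_{t-1}$ and $A=X_t(s)$. If $v_t(s)=1$, it follows from $d^0_t\le\delta/2+\eta$. The second inequality is Lemma~\ref{lem:layer} with $r=0$. Iterating with Minkowski's inequality gives
\[
d^{j-1}_t\le\frac{\rho^j}2\sqrt{P_t\cdots P_{t-j+2}\,v_{t-j+1}}+6\eta .
\]
In both cases, the result follows from $e_t\le2d_t^{j-1}+\eta$.
\end{proof}

Next we compare the planner with the exact iteration $Z_0=0$, $Z_t=\clip(\G Z_{t-1})$.

\begin{lemma}\label{lem:accum}
We have $Z_n-Y_n\le1/2$.
\end{lemma}

\begin{proof}
Fix $s\in\bar S$. Run a Markov chain with a decreasing time index, where $S_n=s$ and $S_{t-1}$ is drawn from $P_t$ at $S_t$. The point $\bot$ is absorbing, and all functions below vanish there. Let $\tau$ be the largest $t\ge1$ with $X_t(S_t)=1$, or $0$ if there is none. This is a stopping time. Define
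\[
\mathcal E=\E\sum_{t=\tau}^ne_t(S_t).
\]
Where $X_t=1$, we have $Z_t-Y_t\le e_t$. Elsewhere, $X_t=c_t+P_tY_{t-1}$ and $Z_t\le c_t+P_tZ_{t-1}$, so
\[
Z_t-Y_t\le e_t+P_t(Z_{t-1}-Y_{t-1}).
\]
Thus $Z_n(s)-Y_n(s)\le\mathcal E$. In case (I), Lemma~\ref{lem:shape} gives $\mathcal E\le1/4+9/64<1/2$.

In case (II), we first bound the total variance. Let $\Phi(x)=(2-x)^2$, which maps $[0,1]$ into $[1,4]$. At a state $x$ with $X_t(x)<1$, expanding $\Phi$ about $X_t(x)$ gives
\begin{align*}
P_t[\Phi(Y_{t-1})](x)&=\Phi(X_t(x))+2(2-X_t(x))\,c_t(x)+P_t\big[(Y_{t-1}-X_t(x))^2\big](x)\\
&\ge\Phi(Y_t(x))-4e_t(x)+v_t(x).
\end{align*}
Summing up to the stopping time yields $\E\sum_{t>\tau}v_t(S_t)\le3+4\mathcal E$.

The event $t\ge\tau$ is determined by $S_n,\dots,S_t$. Lemma~\ref{lem:shape}, the Markov property and Cauchy--Schwarz therefore give
\[
\mathcal E\le\rho^j\Big(n\,\E\sum_{t=\max\{\tau,j\}}^nv_{t-j+1}(S_{t-j+1})\Big)^{1/2}+13n\eta
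\le\rho^j\sqrt{n(3+4\mathcal E+j)}+\frac14 .
\]
The last step uses that at most $j$ of the indices $t-j+1$ are at most $\tau$, and that $v\le1$. If $\mathcal E>1/2$, then $3+4\mathcal E+j\le(j+5)(2\mathcal E)^2$. The display would then give $\mathcal E\le\mathcal E/2+1/4$, a contradiction.
\end{proof}

We can now verify \eqref{eq:corr} with $\alpha=1/2$. We have $Y_0=0\le\G W$ and $Y_t\le\G Y_{t-1}\le\G W$, so $W\le\G W$. By \eqref{eq:G},
\[
U-\Lambda Z_t=\max\{U-\Lambda,\ \F(U-\Lambda Z_{t-1})\}.
\]
Since $D-\Lambda=\gamma^nD$, induction gives $U-\Lambda Z_t-V^*\le\gamma^tD$ for $t\le n$. By Lemma~\ref{lem:accum},
\[
U-\Lambda W-V^*\le\gamma^nD+\Lambda/2=D-\Lambda/2 .
\]
As $n\le H$, we have $\Lambda\ge nD/(2H)$. Lemma~\ref{lem:outer} bounds the number of phases by $O((H/n)\log(H/\ep))$. Each phase has $j+1$ rounds, and $H/n\le2(1+H\beta^j)$. When $\beta>1$, plain value iteration meets the same bound.

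For the width, let $\nu=\sum_{r<j}\nu_r\ge j$. The restriction of a member of $\D_i$ to $\as$ depends on the offsets at nesting depth $r$ only through regions within $r$ transitions of $\as$. It is therefore determined by at most $2\nu$ numbers in $\Gamma$. A region has at most $j|\Gamma|^{2\nu+1}$ labels, and no round needs more than $(j|\Gamma|^{2\nu+1})^k$ calls per region. Finally, $|\Gamma|=O(H)$ and $\nu\le4k^{j-1}$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:lower}}

We also allow $j=0$, with $K\ge4$ arbitrary, since Theorem~\ref{thm:abstract} uses that case. Put
\[
\theta_0=\kappa/K,\qquad\theta=\theta_0^j,\qquad Z=(H^3Q)^{1/(K-2)} .
\]
Suppose that, for a sufficiently small absolute constant $c$,
\begin{equation}\label{eq:few}
1\le N\le\frac{c\,H\theta^2}{K^5Z^4\ln^2H}.
\end{equation}
We construct a random instance whose optimal value is at least $0.9$, on which the algorithm obtains expected value below $0.3$.

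\subsubsection{Construction}

\textbf{Directions.}
Let $\Omega=\{1,\dots,k\}^{j+1}$ be a set of $K$ \emph{words}; if $j=0$, it is any set of size $K$. Let $r=1/(1000Z)$ and $\xi=r^2/8$. Choose a maximal set $u_1,\dots,u_M$ of unit vectors, with pairwise distances at least $r$, in the sum-zero subspace of $\R^\Omega$. Then $\langle u_a,u_{a'}\rangle\le1-4\xi$ for $a\ne a'$, and every unit vector of the subspace is within $r$ of some $u_a$.

The balls of radius $2r$ about the $u_a$ cover the shell between radii $1-r$ and $1+r$. The open balls of radius $r/2$ are disjoint. Comparing volumes in dimension $K-1$ gives
\begin{equation}\label{eq:M}
840\cdot4^KH^3Q\le(2r)^{-(K-2)}\le M\le(3/r)^K .
\end{equation}

\textbf{Lobbies.}
For $1\le i\le j$, let $E_i$ be the Markov operator on $\Omega$ that keeps the first $i$ letters and redraws the others uniformly. Let $A_i=\theta_0I+(1-\theta_0)E_i$. Since $E_i^2=E_i$, we have $A_i(I-(1-\theta_0)E_i)=\theta_0I$. Hence, for each $a$, there is a function $F_a:\Omega\to\R$ with
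\begin{equation}\label{eq:F}
A_1\cdots A_jF_a=\theta\Big(u_a-\frac1{2K}\Big),\qquad\|F_a\|_\infty\le2^{j+1}\le K .
\end{equation}
A \emph{passage} has states $(i,\omega)$ for $1\le i\le j+1$ and $\omega\in\Omega$. For $i\le j$, the state $(i,\omega)$ has a single action. It moves to $(i+1,\omega')$, where $\omega'$ is drawn from $A_i(\omega,\cdot)$. The states at depth $i\le j$ whose words share their first $i$ letters form one subgoal region, called a \emph{lobby}. The states at depth $j+1$ are called \emph{doors}.

Each lobby has $k$ exits. For two states in a lobby, the laws of $\omega'$ differ by $\theta_0$ at two points, each of mass at least $1/K$. Their $\chi^2$ divergence is thus at most $2\theta_0^2K\le\kappa^2$. Discounting only reduces it.

\textbf{Tracks and gates.}
Set
\[
T=2N+2,\qquad B=\lceil20H\rceil,\qquad\mu=\frac{\theta\xi}{4K^2},\qquad L=\Big\lceil\frac{\ln(20H)}{4\mu}\Big\rceil .
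\]
Let $q$ be a prime between $\max\{M,B\}$ and twice that number. The \emph{tracks} are the elements of $\X=\{1,\dots,M\}\times\mathbb Z_q$. A \emph{line} $\lambda$ consists of the $M$ tracks $\lambda(a)=(a,z+ba)$, for some $z\in\mathbb Z_q$ and $b\in\{1,\dots,B\}$. There are $Bq$ lines. Each track lies on $B$ of them, and two distinct tracks share at most one.

A \emph{gate} of stage $t\in\{1,\dots,T\}$ is a triple $(t,x,y)$ with $x,y\in\X$. Fix tracks $x_0$ and $x_T$, and draw $x_1,\dots,x_{T-1}$ independently and uniformly from $\X$. The gates $(t,x_{t-1},x_t)$ are \emph{open} and have sign $+1$. All other gates are \emph{closed} and have sign $-1$. Everything about the instance except these signs may be revealed to the algorithm.

\textbf{The MDP.}
The agent moves as follows.
\begin{enumerate}
\item At a \emph{node} $(t-1,x)$ with $t\le T$, it chooses a track $y$ and enters gate $(t,x,y)$ at \emph{position} $(t,x,y,0)$. The last coordinate is the \emph{level}.
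\item At a position $(t,x,y,h)$ with $|h|<L$, a line $\lambda$ through $y$ is drawn uniformly. The agent moves to the \emph{room} $(t,x,\lambda,h)$.
\item In that room it chooses $a\in\{1,\dots,M\}$. Let $\sigma$ be the sign of the gate $(t,x,\lambda(a))$. The agent moves to state $(1,\omega)$ of the room's own passage with probability
\[
\frac1K\Big(1+\frac{1+\xi\sigma}2\,u_a(\omega)\Big).
\]
\item At a door $\omega'$ of the passage, it chooses $a'\in\{1,\dots,M\}$. It moves to position $(t,x,\lambda(a'),h\pm1)$ with probabilities $\frac12\pm F_{a'}(\omega')/(2K)$.
\item Position $(t,x,y,L)$ leads to node $(t,y)$. Positions at level $-L$ lead to a sink.
\end{enumerate}
The initial state is node $(0,x_0)$, and the nodes $(T,x)$ are sinks. The reward is $1$ on entering the goal node $(T,x_T)$, and $0$ otherwise.

The choices in steps 1 and 4 and the draw in step 2 are implemented by balanced binary trees of states. Every state outside the lobbies is a region by itself. Each region then has at most $k$ exits (for $j\ge1$), and the defect is at most $\kappa$. Every option, except at a sink, lasts one step.

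By \eqref{eq:few}, $Z\le H$. By \eqref{eq:M}, each change of level and each passage through a node therefore takes at most $C'K\ln H$ steps, for an absolute constant $C'$. Since $L/\mu=O(K^4Z^4\theta^{-2}\ln H)$, we can choose $c$ so that
\begin{equation}\label{eq:time}
T\Big(\frac L{2\mu}+1\Big)C'K\ln H\le\frac H{20}\qquad\text{and}\qquad TL\le H .
\end{equation}

\subsubsection{Values}

\begin{lemma}\label{lem:values}
The initial state has optimal value at least $0.9$. The level-$0$ position of any closed gate has optimal value at most $0.1$.
\end{lemma}

\begin{proof}
Suppose the agent chooses $a$ in a room, and then chooses $a'$ at whichever door it reaches. By \eqref{eq:F}, the level rises with probability
\[
\frac12+\frac{\theta}{4K^2}\Big((1+\xi\sigma)\langle u_a,u_{a'}\rangle-1\Big).
\]
This equals $\frac12+\sigma\mu$ if $a=a'$, and is at most $\frac12-3\mu$ otherwise.

For the first claim, let the agent enter the open gate in each stage, and always choose $a=a'$ to be the index of its own track. Its level is a random walk with drift $2\mu$. By the gambler's ruin formula, it reaches $-L$ before $L$ with probability at most $e^{-4\mu L}\le1/(20H)$. The expected number of moves per stage is at most $L/(2\mu)$. By \eqref{eq:time}, the agent fails with probability at most $1/20$, and reaches a sink after at most $H/20$ steps in expectation. Since $\gamma^\tau\ge1-\tau/H$, its value is at least $0.9$.

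For the second claim, start at level $0$ of a closed gate. On a trajectory that reaches the goal, let $(t,x_t)$ be the first node of that form to be visited. In stage $t$, one of two things happened.

In the first case, the agent switched to track $x_t$ from another track. This requires that, at a position on some track $y\ne x_t$, the drawn line contains $x_t$. At each time step, the probability of such a draw is at most $1/B$. These trajectories contribute at most $\sum_{i\ge0}\gamma^i/B\le1/20$ to the value.

In the second case, the agent stayed on track $x_t$ from level $0$ to level $L$. The gate it used is closed, because it is either the starting gate or it leaves a node other than $(t-1,x_{t-1})$. To bound the probability of this event, we may force the agent to keep its track at every door. The level then rises with probability at most $\frac12-\mu$ at each move, whatever the agent does in the rooms. It reaches $L$ with probability at most $e^{-4\mu L}$. Over all stages, this case contributes at most $T/(20H)\le1/20$.
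\end{proof}

\subsubsection{Information}

\begin{lemma}\label{lem:probe}
The answer to a call at a room is determined by the signs of at most $4^K$ gates of that room's stage. The set of these gates depends only on the call. Calls at other regions do not depend on any signs.
\end{lemma}

\begin{proof}
Let $\Learn$ break ties by smallest index. The terminal reward at a room is a vector in $\R^\Omega$. If it is constant, then all actions tie, and only the sign for $a=1$ is needed.

Otherwise, let $g$ be its normalized projection onto the sum-zero subspace. An optimal action maximizes $(1+\xi\sigma)\langle u_a,g\rangle$. Some $u_a$ is within $r$ of $g$, so the maximum is at least $(1-\xi)(1-4\xi)$. Every maximizer thus has $\langle u_a,g\rangle\ge1-6\xi$, and lies within $3r/2$ of $g$. By comparing volumes, at most $4^K$ of the $u_a$ are this close to $g$. Their signs determine the returned action and its model.
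\end{proof}

We say that a call \emph{probes} these gates. We allow $2NQ$ calls per room, which is twice what the algorithm has. A stage has fewer than $2L\,Bq\,|\X|$ rooms, and it has $|\X|^2=Mq|\X|$ gates. By \eqref{eq:M} and \eqref{eq:time}, the fraction of its gates that are ever probed is at most
\begin{equation}\label{eq:frac}
\frac{4^K\cdot2NQ\cdot2LB}M\le\frac1{10T}.
\end{equation}

Fix the random seed of the algorithm. Consider an \emph{ideal run}, in which round $i$ is answered using the true signs in stages $t\le i$ and $t>T-i$, and the sign $-1$ in all other stages. We enforce the limits on rounds and width in this run too. Its calls in round $i$ depend only on those $x_t$ with $t\le i-1$ or $t\ge T-i+1$.

The real and ideal runs agree unless, for some $i<t\le T-i$, round $i$ of the ideal run probes the open gate of stage $t$. Fix $t$. The calls in rounds $i\le\min\{t-1,T-t\}$ are independent of $(x_{t-1},x_t)$. If there is such a round, this pair is uniform on $\X^2$. By \eqref{eq:frac} and a union bound over $t$, the two runs differ with probability at most $0.1$.

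The output of the ideal run is independent of $x_{N+1}$, and so are the dynamics in stages $1,\dots,N$. Averaged over $x_{N+1}$, that policy enters stage $N+1$ through the open gate with probability at most $1/|\X|$. By Lemma~\ref{lem:values}, its expected value is at most $1/|\X|+0.1$. The output of the real run therefore has expected value at most
\[
0.1+1/|\X|+0.1<0.3 .
\]
Averaging over the seed, some instance has loss greater than $0.6$. So \eqref{eq:few} cannot hold for an algorithm with loss at most $1/2$. Substituting $\theta^2=\kappa^{2j}/K^{2j}$ proves the theorem. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:abstract}}

Take the preceding construction with $j=0$ and $K=\lceil\ln(H^3Q)\rceil+2$. Then $\theta=1$ and $Z\le e$. For a suitable constant $c$, the bound $N\le cH/\ln^7(HQ)$ implies \eqref{eq:few}.

Add to each state a bit that flips at every step. Let the two subgoal regions be the two values of this bit. Replace the reward for entering the goal by a reward of $\ep_R$ for every step spent in it. Every option now lasts one step and ends in the other region. Hence $\ep_T=0$, and rewards vary by at most $\ep_R$.

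The value of each policy is multiplied by $\gamma H\ep_R\ge H\ep_R/2$. A call at either region amounts to one call at each state of the original instance, so each room receives at most $2NQ$ calls. The preceding proof allows this many. It therefore gives an instance with loss greater than $0.3\,H\ep_R$. \hfill$\qed$

\end{document}
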